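\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\relu}{\operatorname{relu}}
\newcommand{\Lstd}{L_n^{\mathrm{std}}}
\newcommand{\Lmix}{\tilde L_n^{\mathrm{mix}}}
\newcommand{\Lgen}{\tilde L_n^{\mathrm{gen}}}
\newcommand{\Ladv}{\tilde L_n^{\mathrm{adv}}}
\newcommand{\Lpair}{\hat L_n^{\mathrm{gen}}}

\title{Robustness of GenLabel: A Short Proof using One Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GenLabel is a variant of mixup that labels each mixed point by its class-conditional likelihoods. The main theorem of Sohn et al.\ (2022) states that, on Gaussian data with small noise, the approximate GenLabel loss lies between the approximate mixup loss and the approximate adversarial loss. In this paper, we give a short proof that treats logistic regression and ReLU networks together. The two Taylor coefficients involved differ by exactly $1/6$ under every labeling rule, so a single integral decides the comparison with mixup. We also show by counterexamples that the printed statement needs corrections. In particular, the original argument tacitly uses centered data. For logistic regression, we prove that the theorem holds without centering exactly when the classes are balanced.
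\end{abstract}

\section{Introduction}

Mixup \citep{mixup} trains a classifier on convex combinations of pairs of samples, and combines their labels in the same proportion. GenLabel \citep{sohn} keeps the mixed points but takes their labels from a generative model. Its main theoretical guarantee \citep[Theorems 1 and 2]{sohn} compares second-order approximations of three losses:
\begin{equation}\label{eq:main}
\Lmix>\Lgen\ge\Ladv .
\end{equation}
In words, GenLabel bounds the adversarial loss more tightly than mixup does.

The proof of this guarantee, however, is long. Six auxiliary lemmas invert the covariance matrix, complete squares by induction, and find the laws of a linear and a quadratic form in the noise. A four-step computation then yields the limits of two Taylor coefficients. Finally, two theorems of \citet{zhang} are invoked.

\subsection{Main contributions}

We prove \eqref{eq:main} without any of these lemmas or theorems. The two coefficients are the moments $\E T$ and $\E T^2$ of a random variable $T$ that equals either $t$ or $1-t$, where $t$ is uniform on $[0,1]$. The labeling rule only decides which of the two values is taken. In both cases $T(1-T)=t(1-t)$, so $\E T^2=\E T-\frac16$. Only $\E T$ remains to be found. As the noise vanishes, GenLabel becomes a step function, and bounded convergence gives the limit of $\E T$. The law of the noise and the form of the covariance matrix play no role.

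The printed theorems are false if read literally, so we make three corrections and show that each is needed (Section~\ref{sec:examples}). First, we exclude parameters such as $\theta=0$, for which the three losses are equal. Second, we delete a misprinted factor $d$ from the adversarial loss of ReLU networks. Third, we state a condition on the data. The original proof starts from a sign condition that holds for centered data but not in general.

The replacement for the original proof consists of Sections~\ref{sec:proof} and~\ref{sec:lemma} in the Appendix, and takes less than a page. Appendix~\ref{sec:uncentered} goes beyond the reach of the original argument and treats uncentered data.

\subsection{Preliminaries}

\paragraph{Notations}
The dataset consists of $n$ points $(x_i,y_i)\in\mathbb R^d\times\{0,1\}$. We write $s_i=2y_i-1$ and $\bar x=\frac1n\sum_i x_i$. The $k$-th coordinate of $x$ is $x^{(k)}$, and $e_1$ is the first standard basis vector. The loss of a model $f_\theta$ is
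\[
\ell(x,y)=\log(1+e^{f_\theta(x)})-yf_\theta(x),
\]
and $\Lstd=\frac1n\sum_i\ell(x_i,y_i)$. With $g(u)=1/(1+e^{-u})$, we abbreviate
\[
f_i=f_\theta(x_i),\qquad v_i=\nabla_x f_\theta(x_i),\qquad G_i=|g(f_i)-y_i|,\qquad H_i=g'(f_i).
\]

\paragraph{Mixup}
The mixed points are $x_{ij}(t)=(1-t)x_i+tx_j$, with $t$ uniform on $[0,1]$. A \emph{weight function} $w:[0,1]\to[0,1]$ gives such a point the label $w(t)y_i+(1-w(t))y_j$. Mixup uses $w(t)=1-t$.

\paragraph{GenLabel}
Let $p_0,p_1$ be the class densities and let $\pi_a=p_a/(p_0+p_1)$. GenLabel gives $x_{ij}(t)$ the label $\pi_1(x_{ij}(t))$ if $y_i\ne y_j$, and keeps the common label otherwise.

\section{Related works}

\paragraph{GenLabel}
The closest work is \citet{sohn}, and we refer throughout to its arXiv version of January 2022. The setting, the step-function limit and the limiting coefficients are due to its authors. We know of no other proof of their theorems. Our additions are the moment identity, the direct passage to the limit, and the results on uncentered data.

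\paragraph{Mixup without label mixing}
Exchanging $t$ and $1-t$ turns mixup into a label-preserving augmentation. This idea goes back to \citet{huszar}; see also \citet{shimada}. \citet{archambault} apply it to general label weights. Our variable $T$ comes from this exchange.

\paragraph{Mixup and adversarial robustness}
\citet{carratino} and \citet{zhang} expand the mixup loss to second order. The latter compare the expansion with the adversarial loss; see also \citet{lamb}. Our proof of the second inequality of \eqref{eq:main} for centered data is their term-by-term comparison, written out in full. Centering appears as an explicit hypothesis in the related bound of \citet[Theorem 2]{lim}.

\section{Analysis of GenLabel}

We recall the setting and the three approximate losses, and then state the results. The proofs are in the Appendix.

\paragraph{Basic setting and notations}
Let $\mu_0=-e_1$ and $\mu_1=e_1$. The class densities are $p_0=\mathcal N(\mu_0,\Sigma/\sigma_1^2)$ and $p_1=\mathcal N(\mu_1,\Sigma/\sigma_2^2)$, where
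\[
\sigma_2=c\sigma_1,\qquad 2-\sqrt3<c<2+\sqrt3 .
\]
\citet{sohn} take $\Sigma$ with unit diagonal and equal off-diagonal entries; we allow any positive definite $\Sigma$. Write $x_i=\mu_{y_i}+\xi_i$, where $\xi_i=Z_i/\sigma_{y_i+1}$ and $Z_i\sim\mathcal N(0,\Sigma)$. All limits are taken as $\sigma_1\to\infty$ with the $y_i$ and $Z_i$ fixed. Our thresholds on $\sigma_1$ are finite for every value of the $Z_i$, so they are met with probability tending to one.

The data are \emph{balanced} if $\sum_i s_i=0$. They are \emph{centered} if the sample mean has been subtracted from every $x_i$ and from $\mu_0,\mu_1$, so that $\bar x=0$. We assume $\|x_i\|_2\ge c_x>0$ for all $i$.

The model is either logistic regression, $f_\theta(x)=\theta^Tx$, or a fully-connected ReLU network without biases. Let $\Theta$ be the set of $\theta$ such that, for all $i$, we have $s_if_i\ge0$ and $f_\theta$ is twice differentiable at $x_i$ (as the expansions require). Both models are piecewise linear and positively homogeneous. Hence $\nabla^2f_\theta(x_i)=0$ and $f_i=v_i^Tx_i$.

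\paragraph{Approximate losses}
The loss is affine in the label, and $x_{ij}(t)=x_{ji}(1-t)$. So the loss of a mixed point is
\begin{equation}\label{eq:split}
w(t)\,\ell(x_{ij}(t),y_i)+(1-w(t))\,\ell(x_{ji}(1-t),y_j).
\end{equation}
Draw $t$ uniformly. Let $T_w=t$ with probability $w(t)$, and $T_w=1-t$ otherwise. Exchanging $i$ and $j$ in the second term shows that the average of \eqref{eq:split} over $i,j,t$ is $\frac1{n^2}\sum_{i,j}\E\,\ell(x_{ij}(T_w),y_i)$.

Let $q_{ij}(t)$ be the quadratic Taylor polynomial of $\ell(x_{ij}(t),y_i)$ at $t=0$. By the chain rule, $\frac1n\sum_jq_{ij}(t)=\ell(x_i,y_i)+P_it+Q_it^2$, where
\begin{equation}\label{eq:PQ}
P_i=s_iG_i\,v_i^T(x_i-\bar x),\qquad
Q_i=\frac{H_i}{2n}\sum_j\big(v_i^T(x_j-x_i)\big)^2 .
\end{equation}
For mixup, $T_w$ has density $2(1-t)$, with first two moments $\frac13$ and $\frac16$. This gives
\[
\Lmix=\Lstd+\frac1n\sum_i\Big(\frac13P_i+\frac16Q_i\Big).
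\]
For GenLabel, the weight function depends on the pair:
\begin{equation}\label{eq:w}
w_{ij}(t)=\pi_a\big((1-t)(\mu_a+\xi_i)+t(\mu_{1-a}+\xi_j)\big).
\end{equation}
With $a=y_i$, this is the weight of $y_i$ when $y_i\ne y_j$. When $y_i=y_j$, every weight gives the same label. \citet{sohn} write out the case $a=0$ and use it for all pairs; our theorems hold for either choice. Centering does not change \eqref{eq:w}. With $w_i=\frac1n\sum_jw_{ij}$, the approximate GenLabel loss is
\begin{equation}\label{eq:gen}
\Lgen=\Lstd+\frac1n\sum_i(A_iP_i+B_iQ_i),\qquad A_i=\E T_{w_i},\quad B_i=\E T_{w_i}^2 .
\end{equation}
This is the quantity in the theorems of \citet{sohn}: the law of $1-T_{w_i}$ is their $\mathcal F_i$, and $A_i,B_i$ are their $A^i_{\sigma_1,c,\tau,d},B^i_{\sigma_1,c,\tau,d}$. Section~\ref{sec:pair} compares it with an expansion done pair by pair.

Finally, the approximate adversarial loss is
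\[
\Ladv=\Lstd+\frac1n\sum_i\Big(G_i\,\delta_i\|v_i\|_2+\frac12H_i\,\delta_i^2\|v_i\|_2^2\Big).
\]
The attack radius is $\delta_i=Rc_xA_i$ (their $\delta_{\mathrm{gen}}$), where $R=\min_i|\cos(v_i,x_i)|$ and $\cos(0,x)=0$.

\paragraph{Mathematical results}
We call $\theta$ \emph{degenerate} if $v_i^Tx_j=0$ for all $i,j$. For logistic regression, this means that the model vanishes on the whole dataset.

\begin{theorem}\label{thm:lin}
Let $f_\theta(x)=\theta^Tx$, and let the data be centered or balanced. There is a threshold $\sigma^\star$ such that, for all $\sigma_1\ge\sigma^\star$ and all nondegenerate $\theta\in\Theta$,
\[
\Lmix>\Lgen\ge\Ladv .
\]
\end{theorem}

The threshold does not depend on $\theta$, so the result applies to a model trained on the data. For centered data, the same proof covers ReLU networks.

\begin{theorem}\label{thm:relu}
Let $f_\theta$ be a fully-connected ReLU network.
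\begin{enumerate}
\item[(a)] For centered data, there is a threshold $\sigma^\star$ such that \eqref{eq:main} holds for all $\sigma_1\ge\sigma^\star$ and all nondegenerate $\theta\in\Theta$.
\item[(b)] For balanced data, fix $\theta$ such that $f_\theta(e_1)$ and $f_\theta(-e_1)$ are not both zero. Then \eqref{eq:main} holds for all sufficiently large $\sigma_1$ for which $\theta\in\Theta$.
\end{enumerate}
\end{theorem}

\section{Discussions}

\subsection{The corrections to the printed statement are necessary}\label{sec:examples}

For degenerate $\theta$, all three losses equal $\log2$, so the strict inequality fails. The examples below account for the other corrections. They are verified in Section~\ref{sec:proofex}.

\begin{example}\label{ex:imb}
Let the data be neither centered nor balanced, and let $f_\theta(x)=Kx^{(1)}$. For $c_x<1$ close to $1$ and small $K>0$, we have $\Lgen<\Ladv$ for all large $\sigma_1$.
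\end{example}

Thus, on uncentered data, balance is exactly the condition that Theorem~\ref{thm:lin} needs. For ReLU networks, balance alone is not enough.

\begin{example}\label{ex:relu}
Take uncentered data with $n=2$, $y_1=1$, $y_2=0$ and $0<x_1^{(2)}<x_2^{(2)}$. This event has a positive probability that does not depend on $\sigma_1$. Let $f_\theta(x)=\relu(x^{(1)}+x^{(2)})-\relu(x^{(1)})$. For all large $\sigma_1$, this $\theta$ is nondegenerate and lies in $\Theta$, yet both inequalities in \eqref{eq:main} fail.
\end{example}

Here $P_1<0$, whereas the original proof takes $P_i\ge0$ for all $i$. For each such $\sigma_1$, the failure persists if we add a small positive multiple of $\relu(x^{(1)})$ to $f_\theta$. So the threshold in Theorem~\ref{thm:relu}(b) must depend on $\theta$.

For ReLU networks, \citet{sohn} follow a formula of \citet{zhang} and print $\delta_i^2d$ in place of $\delta_i^2$ in $\Ladv$. The Taylor expansion has no such factor, and the theorem cannot accommodate it.

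\begin{example}\label{ex:d}
Let $d\ge3$, let the data be balanced (centered or not), and let $f_\theta(x)=\relu(x^{(1)})-\relu(-x^{(1)})$. With the extra factor $d$ and with $c_x<1$ close to $1$, the second inequality in \eqref{eq:main} fails for all large $\sigma_1$.
\end{example}

\subsection{Extension to the pairwise Taylor expansion}\label{sec:pair}

Formula \eqref{eq:gen} averages the weights and then treats them as if they were common to all pairs. One could instead take $a=y_i$ and expand each term of \eqref{eq:split} separately:
\[
\Lpair=\frac1{n^2}\sum_{i,j}\int_0^1\big[w_{ij}(t)\,q_{ij}(t)+(1-w_{ij}(t))\,q_{ji}(1-t)\big]\,dt .
\]

\begin{proposition}\label{prop:pair}
Let the data and $\theta$ be as in Theorem~\ref{thm:relu}(b). If $f_\theta$ is linear or $c=1$, then $\Lpair-\Lgen\to0$, and the conclusion also holds with $\Lpair$ in place of $\Lgen$. If $c\ne1$, some ReLU network in $\Theta$ has $\Lpair>\Lmix$ for all large $\sigma_1$.
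\end{proposition}

For ReLU networks with $c\ne1$, the theorem must therefore be read as a statement about the explicit expression \eqref{eq:gen}, which is how \citet{sohn} state it.

\section{Conclusion}

In this paper, we reduced the comparison of GenLabel with mixup to one moment, $\E T$. It equals $\frac13$ for mixup and tends to $\frac12-\frac{c}{(1+c)^2}$ for GenLabel, which is smaller exactly when $2-\sqrt3<c<2+\sqrt3$. This gives a short proof of the robustness theorem for logistic regression and ReLU networks. We also showed to what extent balanced classes can replace centering.

\appendix

\section{Additional mathematical results}

The following lemma is all that the theorems need to know about the labels. It is proved in Section~\ref{sec:lemma}.

\begin{lemma}\label{lem:moment}
For every $i$ and $\sigma_1$, we have $B_i=A_i-\frac16$. As $\sigma_1\to\infty$,
\[
A_i\to A:=\frac12-\frac{c}{(1+c)^2}<\frac13 .
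\]
\end{lemma}

\section{Proof of mathematical results}

\subsection{Proof of Theorems~\ref{thm:lin} and~\ref{thm:relu} for centered data}\label{sec:proof}

By Lemma~\ref{lem:moment},
\begin{equation}\label{eq:gap}
\Lmix-\Lgen=\frac1n\sum_i\Big(\frac13-A_i\Big)(P_i+Q_i).
\end{equation}
The factors $\frac13-A_i$ do not depend on $\theta$ and are positive for large $\sigma_1$. Since $\bar x=0$ and $s_iv_i^Tx_i=|f_i|$, formula \eqref{eq:PQ} becomes
\[
P_i=G_i|f_i|,\qquad Q_i=\frac12H_i\Big(f_i^2+\frac1n\sum_j(v_i^Tx_j)^2\Big).
\]
These numbers are nonnegative, and some $Q_i$ is positive because $\theta$ is nondegenerate. This proves $\Lmix>\Lgen$.

The definitions of $R$ and $c_x$ give
\begin{equation}\label{eq:radius}
\delta_i\|v_i\|_2=A_iRc_x\|v_i\|_2\le A_i|v_i^Tx_i|=A_i|f_i| .
\end{equation}
Also $B_i\ge A_i^2$, since a variance is nonnegative. Hence
\[
G_i\,\delta_i\|v_i\|_2+\tfrac12H_i\,\delta_i^2\|v_i\|_2^2
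\le A_iG_i|f_i|+\tfrac12A_i^2H_if_i^2\le A_iP_i+B_iQ_i .
\]
Averaging over $i$ proves $\Lgen\ge\Ladv$. \qed

\subsection{Proof of Lemma~\ref{lem:moment}}\label{sec:lemma}

Since $T=T_{w_i}$ equals $t$ or $1-t$, we have $A_i-B_i=\E[T(1-T)]=\int_0^1t(1-t)\,dt=\frac16$.

For the limit, write $\|x\|_*^2=x^T\Sigma^{-1}x$, so that
\[
\log\frac{p_1(x)}{p_0(x)}=d\log c+\frac{\sigma_1^2}{2}\Big[\|x-\mu_0\|_*^2-c^2\|x-\mu_1\|_*^2\Big].
\]
At the point in \eqref{eq:w} with $a=0$, the bracket tends to $4\|e_1\|_*^2\,(t^2-c^2(1-t)^2)$, because $\xi_i,\xi_j\to0$. With $a=1$, the same holds with $t$ and $1-t$ exchanged. Therefore
\begin{equation}\label{eq:step}
w_{ij}(t)\to\mathbf 1_{t<r_a}\quad\text{for }t\ne r_a,\qquad\text{where } r_0=\frac c{1+c},\quad r_1=\frac1{1+c}.
\end{equation}
By bounded convergence,
\[
\E T_{w_{ij}}=\frac12-\int_0^1(1-2t)\,w_{ij}(t)\,dt\ \longrightarrow\ \frac12-r_a(1-r_a)=A .
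\]
Averaging over $j$ gives $A_i\to A$. Finally, $\frac13-A=\frac{3-(c-2)^2}{6(1+c)^2}>0$. \qed

\section{Proofs for uncentered data}\label{sec:uncentered}

Formulas \eqref{eq:gap} and \eqref{eq:radius} do not use centering. We write $B=A-\frac16$, so that $B_i\to B\ge A^2>0$.

\subsection{Proof of Theorem~\ref{thm:lin} for balanced data}

Individual $P_i$ may now be negative, so we compare sums. The next lemma is proved in Section~\ref{sec:bal}.

\begin{lemma}\label{lem:bal}
Let the data be balanced, let $f_\theta(x)=\theta^Tx$ with $\theta\in\Theta$, and let $m=\min_i|f_i|$. Then $Q_i\ge H_im^2$. Moreover, for all positive $\alpha_1,\dots,\alpha_n$ with $\max_i\alpha_i\le\frac{109}{108}\min_i\alpha_i$,
\[
\sum_i\alpha_i\Big[(P_i-G_im)+\frac13(Q_i-H_im^2)\Big]\ge0 .
\]
\end{lemma}

By Lemma~\ref{lem:moment}, both $\alpha_i=\frac13-A_i$ and $\alpha_i=A_i$ are admissible beyond a threshold that does not depend on $\theta$.

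The first choice gives $\sum_i(\frac13-A_i)(P_i+\frac13Q_i)\ge0$. For nondegenerate $\theta\in\Theta$, the $f_j$ are not all equal, so every $Q_i$ is positive. Hence \eqref{eq:gap} is positive.

For the second choice, note that $A_i\ge\E\min(t,1-t)=\frac14$, so $B_i\ge A_i/3$. Lemma~\ref{lem:bal} then gives
\[
\sum_i(A_iP_i+B_iQ_i)\ge\sum_i(A_iG_im+B_iH_im^2).
\]
Since $Rc_x\|\theta\|_2\le|f_j|$ for every $j$, we have $\delta_i\|\theta\|_2\le A_im$. Together with $B_i\ge A_i^2$, this proves $\Lgen\ge\Ladv$. \qed

\subsection{Proof of Theorem~\ref{thm:relu}(b)}

For fixed $\theta$, the $v_i$ are bounded. Since $x_j\to s_je_1$, we get $v_i^Tx_j=s_is_jf_i+o(1)$. With $\bar s=\frac1n\sum_js_j$, formula \eqref{eq:PQ} becomes
\begin{equation}\label{eq:limit}
P_i=(1-s_i\bar s)\,G_i|f_i|+o(1),\qquad Q_i=(1-s_i\bar s)\,H_if_i^2+o(1).
\end{equation}
For balanced data, $\bar s=0$. Since $f_i\to f_\theta(s_ie_1)$, the average $\frac1n\sum_iH_if_i^2$ has a limit $M>0$. By \eqref{eq:gap} and \eqref{eq:radius},
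\begin{equation}\label{eq:positive}
\Lmix-\Lgen\ge\big(\tfrac13-A\big)M-o(1),\qquad
\Lgen-\Ladv\ge\big(B-\tfrac12A^2\big)M-o(1).
\end{equation}
Both constants are positive. \qed

\subsection{Proofs for Examples~\ref{ex:imb}--\ref{ex:d}}\label{sec:proofex}

Let $f_\theta(x)=Kx^{(1)}$ with $K>0$, and fix $c_x<1$. For large $\sigma_1$ we have $\theta\in\Theta$ and $\|x_i\|_2\ge c_x$. Since $R\to1$, formula \eqref{eq:limit} gives
\[
\Lgen-\Ladv\to(1-\bar s^2-c_x)\,A\,g(-K)K+\Big((1-\bar s^2)B-\frac12c_x^2A^2\Big)g'(K)K^2 .
\]
If $c_x>1-\bar s^2$, this limit is negative for small $K$. This proves Example~\ref{ex:imb}.

In Example~\ref{ex:d}, we have $K=1$ and $\bar s=0$, and the term $c_x^2A^2$ is multiplied by $d$. As $c_x\to1$, the limit approaches $(B-\frac d2A^2)g'(1)$. This is negative because $B-\frac32A^2=-\frac32(A-\frac13)^2$.

In Example~\ref{ex:relu}, for large $\sigma_1$ the network equals $x^{(2)}$ near $x_1$ and $0$ near $x_2$. Let $D=x_2^{(2)}-x_1^{(2)}>0$. Then $P_1=-G_1D/2$, $Q_1=H_1D^2/4$ and $P_2=Q_2=0$. Since $D\to0$ and $G_1\to\frac12$, eventually $\Lmix<\Lgen<\Lstd\le\Ladv$. \qed

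\subsection{Proof of Proposition~\ref{prop:pair}}

The coefficients of the $q_{ij}$ are bounded. So by \eqref{eq:step}, up to $o(1)$,
\[
\Lpair=\frac1{n^2}\sum_{i,j}\Big(\int_0^{r_{y_i}}q_{ij}+\int_0^{1-r_{y_i}}q_{ji}\Big),\qquad
\Lgen=\frac1{n^2}\sum_{i,j}\Big(\int_0^{r_{y_i}}q_{ij}+\int_0^{1-r_{y_i}}q_{ij}\Big).
\]
If $c=1$, then $r_0=r_1$ and the two sums agree. If $f_\theta$ is linear, then $\ell(x,y_i)=\log(1+e^{-s_i\theta^Tx})$. The affine paths $s_ix_{ij}(t)$ and $s_jx_{ji}(t)$ have the same limit, so $q_{ij}-q_{ji}\to0$. In both cases $\Lpair-\Lgen\to0$, and \eqref{eq:positive} gives the inequalities.

If $c>1$, take $f_\theta(x)=K\relu(x^{(1)})$. Letting $\sigma_1\to\infty$ and then $K\to\infty$ gives $q_{ij}\to(1-y_i)\log2$. Thus $\Lmix\to\frac12\log2$, while $\Lpair\to(\frac{r_0}2+\frac14)\log2>\frac12\log2$. Any large fixed $K$ is therefore a counterexample. For $c<1$, exchange the roles of the classes. \qed

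\subsection{Proof of Lemma~\ref{lem:bal}}\label{sec:bal}

Let $z_i=|f_i|-m\ge0$ and $N_i=\frac1n\sum_j(s_iz_i-s_jz_j)^2$. By balance, $b:=\frac1n\sum_jf_j=\frac1n\sum_js_jz_j$. Replacing every $(f_i,y_i)$ by $(-f_i,1-y_i)$ if necessary, we may assume $b\ge0$. Since $|f_i-f_j|=|s_iz_i-s_jz_j|+2m\mathbf 1_{y_i\ne y_j}$, we have
\[
P_i-G_im=G_i(z_i-s_ib),\qquad Q_i-H_im^2\ge\tfrac12H_iN_i\ge0 .
\]
Rescale so that $1\le\alpha_i\le1+\frac1{108}$. It now suffices to prove
\begin{align}
b\sum_is_iG_i&\le\frac4{27}\sum_iH_iN_i,\label{eq:one}\\
b\sum_iG_i&\le4\sum_iG_iz_i+2\sum_iH_iN_i.\label{eq:two}
\end{align}
Indeed, adding $\frac1{108}$ times \eqref{eq:two} to \eqref{eq:one} gives $b\sum_i\alpha_is_iG_i\le\sum_i\alpha_i(G_iz_i+\frac16H_iN_i)$. Below we use $G_i=g(-m-z_i)\le\frac12$ and $H_i=G_i(1-G_i)$.

\medskip\noindent\textbf{Step 1: proof of \eqref{eq:one}.}
For $y_i=1$ and $y_k=0$, we claim that
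\begin{equation}\label{eq:chord}
G_i-G_k\le\tfrac23H_i(z_k-z_i)+\tfrac12H_kz_k .
\end{equation}
If $z_k\le z_i$, then $G_i-G_k\le H_i(z_k-z_i)\le0$ because $g'$ decreases on $[0,\infty)$, and the claim follows. Otherwise, $z_k-z_i=\int_{G_k}^{G_i}\frac{dp}{p(1-p)}$. By Jensen's inequality, $(G_i-G_k)/(z_k-z_i)$ is at most the mean of $p(1-p)$ over $[G_k,G_i]$. This mean equals $\frac12(H_i+H_k)+\frac16(G_i-G_k)^2$. Since $(G_i-G_k)^2\le G_i^2\le H_i$, the claim follows again.

Let $\zeta$ be the mean of $z_k$ over class $0$. Summing \eqref{eq:chord} over $i,k$ and dividing by $n/2$ gives
\[
\sum_js_jG_j\le\frac23\sum_{y_i=1}H_i(\zeta-z_i)+\frac12\sum_{y_k=0}H_kz_k .
\]
The numbers $s_jz_j$ have class means $-\zeta$ and $2b+\zeta$, so their variance $V$ is at least $(b+\zeta)^2$. Since $N_j=V+(s_jz_j-b)^2$ and $2b^2+\zeta^2\ge\frac52b\zeta$, we get
\[
N_i\ge(b+\zeta)^2+b^2-2bz_i\ge\tfrac92\,b(\zeta-z_i),\qquad N_k\ge(z_k+b)^2\ge4bz_k .
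\]
Multiplying the summed inequality by $b$ and inserting these bounds proves \eqref{eq:one}.

\medskip\noindent\textbf{Step 2: proof of \eqref{eq:two}.}
Let $i,j$ be arbitrary. If $z_j\le z_i+1$, then $G_i\le3G_j$. Otherwise, $z_j\le z_i+(z_j-z_i)^2$. Since $G_i\le2H_i$, in both cases
\[
G_iz_j\le3G_jz_j+G_iz_i+2H_i(s_iz_i-s_jz_j)^2 .
\]
Average over $j$, sum over $i$, and use $b\le\frac1n\sum_jz_j$. \qed

\end{document}
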